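# Reinforcement learning and Markov perfection in infinite horizon games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the CPR ("cumulative proportional reinforcement") rule, each action at each node of a game tree is played in proportion to the total payoff it has earned. In finite generic games of perfect information, this leads to the subgame perfect equilibrium (Laslier and Walliser, 2005). The rule is studied here in discounted infinite horizon games of perfect information, with finitely many states, no chance moves and generic positive payoffs. Every history has its own indices, whose initial values depend only on the state. The paper proves a zero-one law: either the process almost surely fails to converge, or it converges almost surely to one non-random pure Markov perfect equilibrium. In two-player alternating-move games with patient players, the long-run payoff of this limit is moreover weakly Pareto efficient. Sufficient conditions for convergence are also given.

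**Key Words:** learning, Markov perfect equilibrium, reinforcement, zero-one law.

## 1 Introduction

Laslier, Topol and Walliser (2001) studied the CPR rule, a version of the reinforcement model of Roth and Erev (1995), in normal form games. Laslier and Walliser (2005, henceforth LW) applied it to the actions at each node of a finite generic tree, and showed that this "a-CPR" process finds the subgame perfect equilibrium. In a finite tree that equilibrium is unique, and the proof starts from the last nodes. Many sequential games of economic interest, such as the alternating-move duopoly of Maskin and Tirole (1988), have no last node, and subgame perfection leaves a multitude of equilibria. It is then customary to restrict attention to Markov perfect equilibria (Maskin and Tirole, 2001). The question is whether learning justifies this restriction.

The present paper considers discounted games of perfect information with finitely many states, no chance moves and generic positive payoffs. The players reinforce each action separately after each history, and memory is free. Only the initial indices are assumed to depend on the state alone; they may for instance all be equal. Three results are obtained.

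- Convergence, understood at every node, has probability 0 or 1. If it has probability 1, the limit is non-random, pure and Markov perfect (Theorem 1). Mixed and history-dependent equilibria are never learned.
- When all states communicate and the players are patient, the limit cannot have a long-run payoff that is the same from all states and is strictly Pareto dominated (Theorem 2). In two-player alternating-move games, the limit is therefore weakly efficient. In the gift version of the alternating prisoner's dilemma, patient players almost surely fail to converge.
- Every strict Markov perfect equilibrium that is "self-correcting" is the almost sure limit for an open set of initial indices (Theorem 3). With identical payoffs, convergence holds for all initial indices (Theorem 4).

A necessary and sufficient condition for convergence is not obtained.

Learning of backward induction was established, for finite trees, by Jehiel and Samet (2005) and Pak and Xu (2016). Fudenberg and He (2026) obtain it for patient Bayesian players who move at most once on each path. With an infinite horizon, the known foundations for Markov equilibrium rest on limited memory. Bhaskar and Vega-Redondo (2002) introduce memory costs, and give a learning rationale in that setting. Bhaskar, Mailath and Morris (2013) combine finite memory with robustness to payoff shocks. In the opposite direction, Askenazi-Golan et al. (2024) obtain a folk theorem for learning dynamics in repeated games with finite recall. Efficiency in repeated games has been derived from evolutionary stability, notably by Binmore and Samuelson (1992). Here Markov behavior and efficiency both follow from the convergence of one payoff-based rule, with no memory bound, complexity cost or payoff shock.

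The selection rests on the fact that disjoint subgames learn independently. As long as no player is indifferent, the limit at a node is determined by the limits arbitrarily far below it. It is then a tail variable, hence a constant. The difficulty is that generic payoffs do not exclude indifference in an infinite tree, where continuation values may fill an interval. It is shown that the process itself almost surely avoids indifference. Efficiency comes from another feature of the infinite tree. Somewhere, by luck, the players follow a better path for a while, and patient players transmit this episode toward the root, where it lasts longer and longer.

## 2 Games and learning rule

The stage game has a finite set $I$ of players and a finite set $S$ of states, all reachable from an initial state. At state $s$, player $i(s)$ chooses an action in a finite nonempty set $A(s)$, these sets being disjoint. Action $a$ leads to state $s(a)$ and yields a reward vector $r(a)$ with coordinates in $[\underline u,\bar u]$, where $\underline u>0$. A *node* $h$ is a finite path from the initial state. Its state, mover and actions are written $s(h)$, $i(h)$ and $A(h)$, and $G(h)$ is the subgame starting at $h$. For a discount factor $\delta\in(0,1)$, an infinite path $a_0a_1\ldots$ from a node has the *continuation payoff*
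$$(1-\delta)\sum_{k\ge0}\delta^k r(a_k).$$

The game is *generic* if, for each player $j$:

- (G1) $r_j(a)\ne r_j(b)$ for distinct actions $a,b$ at the same state;
- (G2) $\delta$ is not a root of a nonzero polynomial whose coefficients are integer combinations of the rewards of $j$.

For given rewards, (G2) excludes countably many discount factors.

A *pure Markov profile* $\sigma$ selects an action $\sigma(s)$ at each state. Call $V(s)$ its payoff vector from $s$, and put $Q(a)=(1-\delta)r(a)+\delta V(s(a))$. The profile is a *strict Markov perfect equilibrium* (strict MPE) if $Q_{i(s)}(\sigma(s))>Q_{i(s)}(b)$ for every $s$ and every other $b\in A(s)$. It is then subgame perfect, by the one-deviation principle.

The whole stage game is played once in each period $t=1,2,\ldots$ The a-CPR rule has two parts.

- *Valuation rule.* Each pair $(h,a)$ with $a\in A(h)$ carries an index, initially $v_0(a)>0$. At the end of a period in which $a$ was played at $h$, the mover's continuation payoff from $h$ is added to this index.
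- *Decision rule.* At node $h$, action $a$ is drawn with a probability $p_t(h,a)$ proportional to its index.

Call $x^h(n)$ the average continuation payoff vector over the first $n$ visits to $h$. The process *converges in actions* if every $p_t(h,a)$ converges. It *converges in values* if every $x^h(n)$ converges. In both cases the limit is allowed to be random.

## 3 History-based vs state-based learning

If indices were attached to states, Markov behavior would hold by assumption. Here two nodes with the same state share only their initial indices. Their limits have the same law, but need not be equal, as two independent Pólya urns show.

Call $y^{h,a}(m)$ the average payoff vector of the first $m$ uses of $a$ at $h$, and $v^{h,a}(m)$ the index after these uses. If $a$ is used $n_a$ times in the first $n$ visits to $h$, then
$$y^{h,a}(m)=(1-\delta)r(a)+\delta x^{ha}(m),\qquad v^{h,a}(m)=v_0(a)+m\,y^{h,a}_{i(h)}(m),\qquad x^h(n)=\sum_a\frac{n_a}{n}\,y^{h,a}(n_a).\tag{1}$$

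The first result separates the subgames. It uses Rubin's exponential construction of an urn (see Davis, 1990).

**Lemma 1** *The a-CPR process can be built from independent random arrays $\xi^h$, one for each node, so that:*

*(i) almost surely, every node is visited infinitely often;*

*(ii) the sequence of continuation paths at the successive visits to $h$ is a function of the arrays in $G(h)$, and this function depends only on $s(h)$.*

**Proof.** Let $\xi^h=(\xi^{h,a}_m)_{a\in A(h),\,m\ge0}$ consist of independent exponential variables of mean 1. Give the $n$-th use of $a$ at $h$ the fictitious *date*
$$T^{h,a}(n)=\sum_{m=0}^{n-1}\frac{\xi^{h,a}_m}{v^{h,a}(m)}.$$
Whenever $h$ is visited, play the action whose next date is the earliest. Given the past, the waiting times from the last date used at $h$ are independent exponential variables whose rates are the current indices. They are also independent across nodes. The choices therefore follow the decision rule.

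Indices grow at most linearly, so the dates of each action almost surely tend to infinity. At a node visited infinitely often, each action is thus used infinitely often, and (i) follows by induction from the root. The choices in $G(h)$ involve only arrays and indices in $G(h)$, and these indices receive only payoffs generated in $G(h)$. Induction on the visits to $h$ gives (ii). **QED**

In particular, the sequence $v^{h,a}(\cdot)$ is determined by the arrays strictly below $h$. Conditionally on those arrays,
$$T^{h,a}(n)=\sum_{m<n}\frac1{v^{h,a}(m)}+M^{h,a}(n),\qquad E\sup_n M^{h,a}(n)^2\le 4\sum_{m\ge0}\frac1{(v_0(a)+m\underline u)^2},\tag{2}$$
where $M^{h,a}$ is an almost surely convergent martingale. The bound is Doob's inequality.

Call $\hat x^h(n)$ the expected continuation payoff under the probabilities in force at the $n$-th visit to $h$. The strong law for bounded martingale differences gives, almost surely,
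$$x^h(n)-\frac1n\sum_{m\le n}\hat x^h(m)\to0.\tag{3}$$
Discounted payoffs are continuous in the choice probabilities. Hence convergence in actions almost surely implies convergence in values.

## 4 Convergence results

The next lemma concerns a single node. Its second part says that the node cannot reach a prescribed payoff by mixing actions that give other payoffs.

**Lemma 2** *Fix a node $h$ with mover $i$, a player $j$ and a number $x$. Almost surely:*

*(i) if $\limsup y_i^{h,b}<\liminf y_i^{h,a}$, then the frequency and the probability of $b$ at $h$ tend to 0;*

*(ii) if each $y^{h,a}$ has a limit $Y^{h,a}$ and $x_j^h(n)\to x$, then $Y^{h,a}_j=x$ for some $a$.*

**Proof.** Let $N_a(\theta)$ count the dates of $a$ up to $\theta$, and put $N=\sum_aN_a$.

(i) Choose $q'<q$ strictly between the two limits. By (1) and (2), $T^{h,a}(n)\le(\log n)/q$ and $T^{h,b}(n)\ge(\log n)/q'$ for large $n$. Hence $N_b(\theta)/N_a(\theta)\to0$. Indices are comparable to counts, so their ratio also tends to 0.

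(ii) Fix the arrays strictly below $h$, in such a way that the limits exist and $c_a=Y_j^{h,a}-x\ne0$ for all $a$. It must be shown that $x^h_j(n)\to x$ has probability 0. By (1), this event implies
$$\sum_a c_aN_a(\theta)=o(N(\theta)).\tag{4}$$
At least one action satisfies $\limsup N_a/N>0$. So it suffices to show, for each $a$, that this inequality and (4) hold together with probability 0.

Fix all remaining variables except $\xi^{h,a}_0$, and put $q=Y_i^{h,a}$. Since $v^{h,a}(m)\sim qm$ and $M^{h,a}$ converges,
$$T^{h,a}(\lfloor\lambda n\rfloor)-T^{h,a}(n)\to(\log\lambda)/q\qquad\text{for every }\lambda>0.$$
It follows that $N_a(\theta-z)/N_a(\theta)\to e^{-qz}$ for every $z>0$.

Raising $\xi_0^{h,a}$ by $zv_0(a)$ replaces $N_a(\theta)$ by $N_a(\theta-z)$. It leaves the other counts unchanged, and it changes $N$ by a bounded factor. If (4) held before and after the change, subtraction would give $c_a(1-e^{-qz})N_a=o(N)$, that is $N_a/N\to0$. The two conditions thus hold together for at most one value of $\xi^{h,a}_0$. This variable has a density, and Fubini's theorem concludes. **QED**

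Let $C_h$ be the event that the averages converge at all nodes of $G(h)$, and write $X^h=\lim x^h(n)$ on this event. The following lemma excludes indifference.

**Lemma 3** *In a generic game, let $a,b$ be distinct actions at $h$ and let $j$ be a player. Almost surely on $C_{ha}\cap C_{hb}$, one has $Y_j^{h,a}\ne Y_j^{h,b}$.*

**Proof.** For a node $f$ with state $s$, put
$$\mu(s,z)=P\big(C_f\text{ and }X^f_j=(1-\delta)z\big).$$
By Lemma 1 this does not depend on the choice of $f$. Call $z$ an *atom* if $\mu(s,z)>0$ for some $s$. The first step is to show that every atom satisfies
$$(1-\delta^d)\,z=\Pi(\delta)\tag{5}$$
for some integer $d\ge1$ and some polynomial $\Pi$ whose coefficients are integer combinations of the rewards of $j$.

By Lemma 2(ii),
$$\mu(s,z)\le\sum_{a'\in A(s)}\mu\Big(s(a'),\frac{z-r_j(a')}{\delta}\Big).$$
For a path $w=a_0\ldots a_{k-1}$ from $s$, ending at $s(w)$, put
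$$R_w(\delta)=\sum_{m<k}\delta^mr_j(a_m),\qquad z_w=\delta^{-k}\big(z-R_w(\delta)\big).$$
Iteration gives $\sum_{|w|=k}\mu(s(w),z_w)\ge\mu(s,z)$ for every $k$. If $\mu(s,z)>0$, the sum over all finite paths is infinite. If the $z_w$ were all distinct, that sum would be at most $|S|$. Hence $z_w=z_{w'}$ for two distinct paths.

These paths have different lengths. Otherwise $R_w(\delta)=R_{w'}(\delta)$, whereas $R_w-R_{w'}$ is a nonzero polynomial by (G1), applied where the paths first separate. This contradicts (G2). If $|w|=|w'|+d$ with $d\geq 1$, the equality $z_w=z_{w'}$ reads $(1-\delta^d)z=R_w(\delta)-\delta^dR_{w'}(\delta)$. This proves (5).

Now $G(ha)$ and $G(hb)$ are independent. A tie with positive probability therefore requires two atoms $z,z'$ such that
$$r_j(a)+\delta z=r_j(b)+\delta z'.$$
Write (5) for $z$ and $z'$, and multiply this equality by $(1-\delta^d)(1-\delta^{d'})$. One obtains a polynomial that vanishes at $\delta$ and has coefficients of the kind described in (G2). Its constant term is $r_j(a)-r_j(b)\ne0$, a contradiction. **QED**

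The main theorem now follows from a tail argument. It is related to the question of endogeny for recursions on trees (Aldous and Bandyopadhyay, 2005).

**Theorem 1** *For a generic game and given initial indices, exactly one of the following holds.*

*(a) There is a strict MPE $\sigma$ such that, almost surely, $p_t(h,\sigma(s(h)))\to1$ and $x^h(n)\to V(s(h))$ at every node $h$.*

*(b) Almost surely, the process converges neither in actions nor in values.*

**Proof.** Let $\mathcal F_k$ be the $\sigma$-field of the arrays at depth at least $k$. Let $C^k\in\mathcal F_k$ be the intersection of the events $C_h$ over the nodes of depth $k$. Convergence in values is the event $C^0$.

Take a node $h$ of depth $k-1$. By Lemma 3, almost surely on $C^k$, a unique action $a^*(h)$ maximizes $Y^{h,a}_{i(h)}$. By Lemma 2(i), its probability and its frequency tend to 1. Therefore $x^h(n)$ converges, to
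$$X^h=(1-\delta)r(a^*(h))+\delta X^{ha^*(h)}.\tag{6}$$
Thus $C^k=C^{k-1}=\dots=C^0$ up to null sets. On this event, $a^*(h)$ is obtained by backward induction from the limits at any depth $k>|h|$.

It follows that $C^0$ and $C^0\cap\{a^*(h)=a\}$ coincide almost surely with events of $\mathcal F_k$, for every large $k$. By Kolmogorov's zero-one law, they have probability 0 or 1.

If $P(C^0)=0$, then (b) holds, by the remark following (3). If $P(C^0)=1$, each $a^*(h)$ is almost surely constant. Its law depends only on $s(h)$, so $a^*(h)=\sigma(s(h))$ for a pure Markov profile $\sigma$. Iterating (6) gives $X^h=V(s(h))$, hence $Y^{h,a}=Q(a)$. Since $a^*(h)$ is the unique maximizer, $\sigma$ is a strict MPE. **QED**

Two assumptions can be relaxed in this theorem.

First, the initial indices may depend on the last $k$ actions, and favor tit-for-tat for instance. Apply the theorem with these actions included in the state. Then $X^{ha}$ depends only on $a$ and on the last $k-1$ actions of $h$. As there are no ties, $a^*(h)$ and $X^h$ depend only on $s(h)$ and on the last $k-1$ actions. After $k$ such steps, the limit is Markov for the original states. This shortening of memory is the argument of Bhaskar, Mailath and Morris (2013).

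Second, each play may be made finite. Let the game stop with probability $1-\delta$ after each move, and pay the reward of the last move, credited to all actions on the path as in LW. Include the stopping coins in the arrays, and condition on them in Lemma 2. By the law of large numbers, $Y^{h,a}=(1-\delta)r(a)+\delta X^{ha}$ still holds, and the proof is otherwise the same.

## 5 Efficiency results

A *cycle* is a nonempty finite path that returns to its first state, possibly with repetitions. A pure Markov profile *has long-run payoff $g$* if its long-run average reward vector is $g$ from every state. This payoff is *dominated* if the mean reward of some cycle exceeds $g_j$ for every player $j$.

**Theorem 2** *Fix the states, actions and rewards, and assume that every state can be reached from every other. Let $\sigma$ be a pure Markov profile with a dominated long-run payoff $g$. There is $\delta_0<1$ such that, if $\delta>\delta_0$ and the game is generic, the process converges to $\sigma$ with probability 0, whatever the initial indices.*

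**Proof.** Inequalities between a vector and a number are meant for every coordinate. Put $\rho(a)=r(a)-g$ and $\varepsilon=1-\delta$.

*Step 1: constants.* A dominating cycle $c$ is not generated by $\sigma$, so it contains a state $s^*$ with at least two actions. Start $c$ at $s^*$, and let $c'$ be a cycle from $s^*$ with another first action. The two *blocks* $cc'c^k$ and $c'c^{k+1}$ are distinct cycles from $s^*$ of the same length $\ell$. There are constants $D\ge1$ and $\gamma>0$, independent of $k$ and $\delta$, such that:

- $|Q(a)-g|\le\varepsilon(D-1)$ for all $a$, by Abel summation, since the partial sums of $\rho$ along $\sigma$ are bounded;
- every sum of $\rho$ over consecutive actions of a block exceeds $-D$;
- for large $k$, the sum of $\rho$ over a whole block exceeds $3\gamma\ell$.

Put
$$B=\gamma\ell,\qquad\kappa=50D/B,\qquad\lambda=(1-\kappa)^{-\ell},\qquad\Lambda=2\lambda.$$
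As $k\to\infty$, one has $\kappa\to0$ and $\lambda\to e^{50D/\gamma}$. Fix a large $k$ with $\kappa<1$ and $4\lambda\kappa\le1$; then $B\ge200D$. Choose $\delta_0$ so that, for $\delta>\delta_0$, the last two properties also hold for discounted sums, $\delta^\ell\ge3/4$, and $\varepsilon B\le\underline u$.

Suppose that convergence to $\sigma$ has positive probability. By Theorem 1, $y^{h,a}\to Q(a)$ almost surely for all $(h,a)$. From now on the game and the initial indices are fixed, and a parameter $L$ is taken large.

*Step 2: waves.* Define the *surpluses*
$$\Sigma^h(n)=n\big(x^h(n)-g\big)/\varepsilon,\qquad\Sigma^{h,a}(m)=m\rho(a)+\delta\,\Sigma^{ha}(m),$$
with value 0 at 0. By (1),
$$\Sigma^h(n)=\sum_a\Sigma^{h,a}(n_a),\qquad v^{h,a}(m)=v_0(a)+g_{i(h)}m+\varepsilon\,\Sigma^{h,a}_{i(h)}(m).$$

Put $Z=e^{\sqrt L}$. A pair $(h,a)$ is *quiet* if $|\Sigma^{h,a}(m)|\le Dm+Z$ for all $m$. This event depends only on $G(ha)$, and its probability tends to 1 as $L\to\infty$. The pair is *regular* if $\sup_n|M^{h,a}(n)|\le\sqrt L$. By (2), this has conditional probability $1-O(1/L)$ given the arrays strictly below $h$.

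A node $h$ with state $s^*$ *carries an $L$-wave* if

- (W1) $\Sigma^h(n)\ge-2Dn-e^{\sqrt L}$ for all $n$;
- (W2) $\Sigma^h(n)\ge Bn$ whenever $L\le\log n\le\Lambda L$.

Call $q(L)$ the probability of this event. Since $\lim\Sigma^h(n)/n<B$ almost surely,
$$q(L)\to0\quad\text{as }L\to\infty.\tag{7}$$

*Step 3: accounting along a block.* Follow a block $a_0\ldots a_{\ell-1}$ through nodes $h_0,\ldots,h_\ell$. Its *exits* are the pairs $(h_j,b)$ with $j<\ell$ and $b\ne a_j$. Let $J\ge1$ be their number, and assume that they are quiet.

Let $\Sigma$ be the surplus of the first $n$ visits to $h_j$, or of the first $n$ uses of $a_j$ at $h_j$. Suppose that $n'$ of these plays reach $h_\ell$. An exit taken by $m$ of them contributes at least $-Dm$ for the actions preceding it, and at least $-Dm-Z$ for the rest. Hence
$$\Sigma\ge-2D(n-n')-JZ+n'R_j+\delta^{\ell-j}\,\Sigma^{h_\ell}(n'),\tag{8}$$
where $R_j$ is the discounted sum of $\rho$ over $a_j\ldots a_{\ell-1}$. Here $R_j\ge-D$ and $R_0\ge3B$.

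If $h_\ell$ satisfies (W1), this gives $\Sigma^{h_0}(n)\ge-2Dn-(J+1)Z+3Bn'$. For large $L$, node $h_0$ then carries a $\Lambda L$-wave as soon as
$$\text{at least half of the first }n\text{ visits to }h_0\text{ reach }h_\ell,\text{ whenever }\Lambda L\le\log n\le\Lambda^2L.\tag{9}$$

*Step 4: waves exist.* For large $L$, with positive probability, the exits are quiet and $h_\ell$ satisfies (W1). These events do not involve the arrays at $h_0,\ldots,h_{\ell-1}$. Let $n=\lceil e^{\Lambda^2L}\rceil$. With positive probability, those arrays satisfy
$$\xi_0^{h_j,b}/v_0(b)>\sum_{m<n}\xi_m^{h_j,a_j}/v_0(a_j)\qquad\text{at every exit}.$$
The first $n$ visits to $h_0$ then follow the block, and (9) holds. Thus $q(\Lambda L)>0$ for all large $L$.

*Step 5: waves climb.* Assume that $h_\ell$ carries an $L$-wave, that the exits are quiet, and that all pairs at $h_0,\ldots,h_{\ell-1}$ are regular. It will be shown that (9) holds if $L$ is large.

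Put $L_j=(1-\kappa)^{j-\ell}L$, so that $L_\ell=L$ and $L_0=\lambda L$. The following statement is proved for $j=\ell-1,\ldots,0$ in turn:

$(P_j)$ if $L_j\le\log n\le\Lambda^2L$, at least $(1-\frac1{2\ell})n$ of the first $n$ visits to $h_j$ use $a_j$.

Assume it at the nodes between $h_j$ and $h_\ell$, and let $i=i(h_j)$. Take $m$ with $L_{j+1}+1\le\log m\le\Lambda L$. Applying the hypothesis node after node, at least $m/2$ of the first $m$ uses of $a_j$ reach $h_\ell$. The counts stay in the required ranges because $\log(m/2)\ge L_{j+1}$. By (8) and (W2),
$$\Sigma^{h_j,a_j}(m)\ge-2Dm-JZ+\tfrac38Bm\ge Bm/4.$$
For every $m$, (8) and (W1) give $\Sigma^{h_j,a_j}(m)\ge-3Dm-(J+1)Z$. Consequently, for large $L$ and every exit $(h_j,b)$:

- $v^{h_j,a_j}(m)\ge(g_i+\varepsilon B/4)\,m$ if $L_{j+1}+1\le\log m\le\Lambda L$;
- $v^{h_j,a_j}(m)\ge(g_i-4\varepsilon D)\,m$ and $v^{h_j,b}(m)\le(g_i+2\varepsilon D)\,m$ if $\log m\ge2\sqrt L$.

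Let $\tau=\log n\in[L_j,\Lambda^2L]$. Then $\min(\tau,\Lambda L)-L_{j+1}\ge\kappa\tau$. For $\tau\le\Lambda L$, this follows from $\tau\ge L_j$. For larger $\tau$, the left side is at least $\lambda L\ge\kappa\Lambda^2L$.

Put $\eta=1/(2\ell J)$. In (2), the terms with $\log m<2\sqrt L$ and the martingales contribute $O(\sqrt L)$. Summing the other terms gives
$$T^{h_j,a_j}(n)\le\frac{\kappa\tau}{g_i+\varepsilon B/4}+\frac{(1-\kappa)\tau}{g_i-4\varepsilon D}+O(\sqrt L),\qquad T^{h_j,b}(\lceil\eta n\rceil)\ge\frac{\tau}{g_i+2\varepsilon D}-O(\sqrt L),$$
with constants independent of $n$ and of the realization. The coefficient of $\tau$ in the second bound exceeds that in the first by
$$\frac{\varepsilon}{g_i-4\varepsilon D}\left[\frac{\kappa(B/4+4D)}{g_i+\varepsilon B/4}-\frac{6D}{g_i+2\varepsilon D}\right]\ \ge\ \frac{\varepsilon}{g_i-4\varepsilon D}\cdot\frac{\kappa B/8-6D}{g_i}\ >\ 0.$$
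Since $\tau\ge L$, it follows that $T^{h_j,b}(\lceil\eta n\rceil)>T^{h_j,a_j}(n)$ for large $L$. Each exit at $h_j$ is therefore used fewer than $\eta n$ times in the first $n$ visits. This proves $(P_j)$.

Since $\Lambda L\ge L_0+1$, the statements $(P_j)$ together imply (9). So $h_0$ carries a $\Lambda L$-wave.

*Step 6: conclusion.* Start both blocks at the same node. For each of them, the assumptions of Step 5 hold with probability at least $(1-o(1))q(L)$. They hold for both with probability at most $q(L)^2$, because the blocks end in disjoint subgames. For large $L$, therefore,
$$q(\Lambda L)\ge\tfrac32q(L)-q(L)^2\ge q(L)>0.$$
This contradicts (7). **QED**

Consider now a two-player *alternating-move game*. It is given by a finite bimatrix whose entries are positive and, for each player, distinct. The players revise their row and column in turn, and the reward after each move is the current cell. The state consists of the mover and the current choice of her opponent.

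**Corollary 1** *For each such bimatrix there is $\delta_0<1$ with the following property. If $\delta>\delta_0$ satisfies (G2) and the process converges, its limit has a long-run payoff that is not dominated. In particular, no cell is strictly better for both players.*

**Proof.** There are finitely many pure Markov profiles, so only those that are equilibria for $\delta$ arbitrarily close to 1 matter. Let $\sigma$ be one of them, and let $s,s'$ be states of player 1. At $s$ she can choose the row that she plays at $s'$, and so reach the same next state. Hence $V_1(s)\ge V_1(s')-(1-\delta)\bar u$.

Letting $\delta\to1$, her long-run average reward is the same from all her states. It is then the same from the states of player 2, which lead to hers. The argument for player 2 is symmetric, so Theorem 2 applies. Finally, staying in a cell is a cycle of length 2. **QED**

The *gift game* is an alternating prisoner's dilemma with two states, indicating whose turn it is. If the mover keeps, both players receive 1. If she gives, she receives $1-\alpha$ and her opponent receives $1+\beta$, where $0<\alpha<\min(1,\beta)$. Perpetual giving is a subgame perfect outcome when $\delta\beta\ge\alpha$. Say that *play converges to a path* if the frequency of each initial segment of that path tends to 1.

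**Corollary 2** *In the gift game, let $\delta$ satisfy (G2) and be close enough to 1. For all initial indices, the process almost surely fails to converge. Moreover, for each given path, play converges to that path with probability 0.*

**Proof.** Actions do not affect the state, so the only strict MPE is to keep always. It is dominated by perpetual giving, and Theorems 1 and 2 give the first assertion.

Suppose that play converges to $w$ with positive probability. By Lemma 1, this probability does not decrease when the first two actions of $w$ are deleted. Distinct paths define disjoint events, so $w$ has finitely many even shifts. One may therefore take $w$ periodic, with an even period.

Convergence to $w$ from the root then implies convergence to $w$ from the node reached after any number of periods of $w$. These events have the same probability, so they coincide almost surely. By the zero-one law, their probability is 1. Play then converges almost surely in every subgame, to $w$ or to its shift by one move. The process thus converges in values, a contradiction. **QED**

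## 6 Attainability results

Theorem 2 shows that an equilibrium can be destroyed by errors that climb a single branch. The following condition rules this out.

Let $\sigma$ be a strict MPE. For $a\in A(s)$ and a compact convex set $K$ of payoff vectors, put
$$K_a=(1-\delta)r(a)+\delta K,\qquad K_b=\{Q(b)\}\ \text{ for the other }b\in A(s).$$
An action $b\in A(s)$ is *eliminated by* $b'\in A(s)$ if the mover strictly prefers every point of $K_{b'}$ to every point of $K_b$. Let $\Psi_a(K)$ be the convex hull of the sets $K_b$ of the actions that are not eliminated.

Let $F(s)$ be the convex hull of the payoffs of all paths from $s$. For a path $w=a_1\ldots a_k$ from $s$ to $s'$, put
$$F(w)=\Psi_{a_1}\circ\dots\circ\Psi_{a_k}(F(s')).$$
By induction, $F(w)$ contains $V(s)$. It follows that, in these computations, $b'$ can eliminate $b$ only if the mover strictly prefers $Q(b')$ to $Q(b)$. The equilibrium is *self-correcting* if the diameter of $F(w)$ tends to 0 uniformly as $|w|\to\infty$.

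**Theorem 3** *If $\sigma$ is a self-correcting strict MPE, the process converges almost surely to $\sigma$ for a nonempty open set of initial indices.*

The proof bounds ratios of indices by supermartingales, as in Beggs (2005). It then uses the error recursion familiar from von Neumann (1956).

**Proof.** Distances are in the maximum norm. There is $\eta\in(0,\bar u)$ such that all equilibrium inequalities hold with margin $3\eta$, and every action eliminated in the computation of any $F(w)$ is eliminated with that margin. Indeed, when $K$ has small diameter, $\sigma(s)$ eliminates all other actions with a fixed margin, and only finitely many other sets $K$ occur.

Choose $k$ such that $\delta^k\bar u\le\eta/3$ and $\operatorname{diam}F(w)\le\eta/3$ for $|w|=k$. Let $N$ bound the number of paths of length $k$ from a state. Put $\zeta=(1-\delta)\eta/(3\bar u)$.

*Step 1: a deterministic estimate.* Fix a node $h$ and a node $f^*$ lying $k$ moves below it. For a node $f$ at most $k$ moves below $h$, put $K(f)=F(w)$ if a path $w$ leads from $f$ to $f^*$, and $K(f)=\{V(s(f))\}$ otherwise. In particular $K(f^*)=F(s(f^*))$. Off the branch to $f^*$, all actions but that of $\sigma$ count as eliminated.

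Suppose that the continuation payoffs at the successors of $f$ are within $d$ of their sets. Then:

- (A) if $d\le\eta$, each eliminated action gives the mover at least $\eta$ less than an action that eliminates it;
- (B) every mixture giving total weight at most $\zeta$ to eliminated actions has a payoff within $\delta d+(1-\delta)\eta/3$ of $K(f)$.

*Step 2: the initial indices.* For a large number $\Gamma$, require $v_0(a)>\Gamma$ for all $a$. Require also $v_0(a)>\Gamma v_0(b)$ whenever $a,b\in A(s)$ and the mover strictly prefers $Q(a)$ to $Q(b)$.

Consider such a pair at a node $f$. At a given visit, call $v(\cdot)$ the indices, $\bar v$ their sum, and $\hat y(\cdot)$ the mover's expected payoffs from the actions. The expected increment of the ratio $\varphi=v(b)/v(a)$ is at most
$$\frac{\varphi}{\bar v}\Big(\hat y(b)-\hat y(a)\frac{v(a)}{v(a)+\bar u}\Big)\le\frac{\varphi}{\bar v}\Big(\hat y(b)-\hat y(a)+\frac{\bar u^2}{\Gamma}\Big).$$
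Stop $\varphi$ just before the first visit at which $\hat y(a)<\hat y(b)+\eta$. For $\Gamma\ge\bar u^2/\eta$, the stopped ratio is a positive supermartingale starting below $1/\Gamma$.

Call $f$ *unlucky* if one of its stopped ratios ever exceeds $\zeta/|A(f)|$. By the maximal inequality, this has probability $O(1/\Gamma)$. Fix $\Gamma$ so that, for every $h$, the probability of an unlucky node fewer than $k$ moves below $h$ is at most $1/(4N^2)$.

*Step 3: errors stay rare.* Call $h$ *$n$-good* if $\hat x^h(m)$ is within $\eta$ of $V(s(h))$ for all $m\le n$. Let $\pi_n$ be the largest probability, over states, that a node is not $n$-good. Thus $\pi_0=0$.

Suppose that no node fewer than $k$ moves below $h$ is unlucky. Suppose also that all nodes $k$ moves below $h$, except possibly one node $f^*$, are $(n-1)$-good. Moving upward and using (A), Step 2 and (B), one obtains at each node $f$ fewer than $k$ moves below $h$:

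- the eliminated actions have total probability at most $\zeta$ at each of the first $n$ visits;
- $\hat x^f(m)$ is within $\eta$ of $K(f)$ for $m\le n-1$.

Now apply (B) $k$ times, starting from the trivial bound $d=\bar u$. For $m\le n$, it shows that $\hat x^h(m)$ is within $\delta^k\bar u+\eta/3$ of $K(h)$, hence within $\eta$ of $V(s(h))$. So $h$ is $n$-good.

Subgames at the same depth are independent. Therefore
$$\pi_n\le\frac1{4N^2}+N^2\pi_{n-1}^2,$$
and by induction $\pi_n\le1/(2N^2)$ for all $n$.

*Step 4: errors disappear.* Call $h$ *settled* if all limit points of $x^h(n)$ are within $\eta$ of $V(s(h))$. Let $\pi$ be the largest probability that a node is not settled. By (3) and Step 3, $\pi\le1/(2N^2)$.

Suppose that all nodes $k$ moves below $h$, except possibly one, are settled. Move upward again. By (A) and Lemma 2(i), the eliminated actions almost surely have vanishing frequencies, even at unlucky nodes. The bound on the distance from the limit points of $x^f$ to $K(f)$ is thus multiplied by $\delta$ at each level, and $h$ is settled.

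Hence $\pi\le N^2\pi^2\le\pi/2$, so $\pi=0$. All nodes are almost surely settled, and Lemma 2(i) gives convergence to $\sigma$. **QED**

In two-player constant-sum games, and in games with identical payoffs, every strict MPE is self-correcting. There the mover's payoff determines the whole payoff vector, so $\Psi_a(K)$ is either $K_a$ or a single point.

For an example with several equilibria, consider an alternating battle of the sexes with $\delta<1/2$. The players announce 0 or 1 in turn, and the state records the mover and the last announcement. The mover receives 1. The other player receives a reward that depends on her own last announcement and on the reply:

| (announcement, reply) | (0,0) | (1,1) | (0,1) | (1,0) |
|---|---|---|---|---|
| player 1 | 4 | 3 | 2 | 1 |
| player 2 | 3 | 4 | 1 | 2 |

Both "always 0" and "always 1" are strict MPE. Using them in different subgames produces non-Markov equilibria.

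Take "always 0". In units of $(1-\delta)\delta$, the mover's payoff is her next reward plus a term that varies by at most $3\delta^2/(1-\delta^2)<1$. At a node of player 1, only one of the two replies is uncertain. She compares $\{4,2\}$ with $1$, or $4$ with $\{3,1\}$, so announcing 1 is eliminated. One move higher, player 2 compares 3 with 2, and announcing 1 is eliminated again. From then on, each step multiplies the diameter by at most $\delta$. The equilibrium is thus self-correcting, and by symmetry so is "always 1".

These strict comparisons survive a small bonus to each mover for announcing her favorite number, which makes the game generic under (G2). Each of the two equilibria is then learned with probability 1 from suitable initial indices, and no non-Markov equilibrium is ever learned.

There is no other strict MPE: a mover faces the same comparison at both her states, so her announcement is constant, and the best reply is to match it. Hence, with equal initial indices, the process almost surely fails to converge. By symmetry the two limits would be equally likely, and Theorem 1 does not let chance decide between them.

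## A Appendix

With identical payoffs, no initial bias is needed.

**Theorem 4** *In a generic game where all players have the same rewards, the process converges almost surely to the optimal pure Markov profile, for all initial indices.*

**Proof.** Treat payoffs as numbers, and let $\sigma$ be a pure Markov profile that is optimal from every state. Its paths are eventually periodic, so each $V(s)/(1-\delta)$ has the form (5). The last paragraph of the proof of Lemma 3 then shows that $\sigma$ is strict.

For a sequence $z$ in $[\underline u,\bar u]$, put
$$H(z)=\liminf_n\ \frac{\log n}{\sum_{m=1}^n 1/(m\,z(m))}.$$
This is a lower limit of weighted harmonic means. Harmonic means are concave, so
$$H(y^{h,a})\ge(1-\delta)r(a)+\delta H(x^{ha}).$$

After $m$ visits to $h$, the wait until the next date is exponential with rate $\sum_av_0(a)+m\,x^h(m)$. As in (2), the $n$-th date used at $h$ is therefore $\sum_{m=1}^n1/(m\,x^h(m))+O(1)$, almost surely. This date is at most $T^{h,a}(n)$. Hence $H(x^h)\ge H(y^{h,a})$ for every $a$.

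Iterating the two inequalities along $\sigma$ gives $H(y^{h,a})\ge Q(a)$. On the other hand $y^{h,a}\le Q(a)$, since $\sigma$ is optimal. By (2), it follows that $T^{h,a}(n)\sim(\log n)/Q(a)$ for every $a$. As in Lemma 2(i), the probability of the action with the largest $Q(a)$ tends to 1. **QED**
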